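# Random Input Switching for Nearly Minimax Data-Driven Control from Noisy Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven controllers based on Control Certificate Functions (CCFs) are usually trained on time derivatives obtained by differencing measured states. We determine, up to one logarithm, how many noisy state measurements such a controller needs. The setting is a deterministic control-affine system in $d$ dimensions, with $\beta$-Hölder dynamics for $\beta\ge2$, that can be reset to chosen states. If a known CCF has margin $\gamma$, then order $\gamma^{-(2\beta+d+1)/\beta}$ measurements are necessary in the worst case, and up to the logarithm sufficient, to enforce its inequality integrated over each control period. Regression on independent finite differences needs order $\gamma^{-(2\beta+d+2)/\beta}$. For $d\ge2$, so does every method that enforces the inequality pointwise. The upper bound uses randomly switched inputs and an explicit estimator whose leading error is a total time derivative.

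## 1 Introduction

A controller that is learned from data should still come with a guarantee of safety or stability. *Control Certificate Functions* [14], which include control Lyapunov and barrier functions, reduce such a guarantee to an inequality on the time derivative of a scalar function. When the dynamics are unknown, this derivative has to be learned.

Castañeda et al. [2] learn it by Gaussian process regression. Kazemian and Dean [6] note that feasibility calls for dense data, and speed up the regression with random features; see also [7]. Their labels are finite differences, modelled as derivatives at known states plus white noise. At a fixed label noise, accuracy $\gamma$ for $\beta$-smooth dynamics would take about $\gamma^{-(2\beta+d)/\beta}$ labels [13]. Sensors, however, report states, and differencing amplifies their noise. For autonomous systems, Schötz [11] and Schötz and Siebel [12] show that the cost of identifying the vector field rises to about $\gamma^{-(2\beta+d+2)/\beta}$. For scalar Lipschitz fields, Yuan and Liu [16] show that finite differences are optimal even among adaptive designs. A model that suffices for control can be cheaper than an accurate one [4], but to our knowledge the cost of certified control has not been determined in this setting.

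We show that it lies strictly between these two costs. For deterministic systems with resets and $\beta\ge2$, the worst-case number of noisy state measurements is $\gamma^{-e/\beta}$ up to a logarithm, with $e$ as follows.

| Experiments | Goal | $e$ |
|---|---|---|
| arbitrary | integrated CCF inequality, or prediction of all trajectories | $2\beta+d+1$ |
| constant input (finite differences) | same | $2\beta+d+2$ |
| arbitrary, $d\ge2$ | pointwise CCF inequality | $2\beta+d+2$ |

We prove all three lower bounds and the first upper bound. The other two upper bounds are the usual one for differencing. Thus trajectories can be predicted, under all bounded inputs at once, at a faster rate than the vector field can be identified.

## 2 Background and Problem Setting

We consider systems $\dot x=F_u(x):=f(x)+g(x)u$ with $x\in\mathbb R^d$ and $u\in\mathcal U=[-1,1]^m$. Write $\|\cdot\|_a$ for the Hölder norm on $\mathbb R^d$. It bounds all derivatives of order less than $a$, and the Hölder constant of the highest of them with exponent $a+1-\lceil a\rceil$. The unknown system belongs to
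$$\mathcal F=\{F:\ |F_u(0)|\le B\ \text{ and }\ \|DF_u\|_{\beta-1}\le B\ \text{ for all }u\in\mathcal U\},$$
where $\beta$ and $B$ are known. The region of interest is $\mathcal X=[-1,1]^d$. Trajectories from $\mathcal X$ stay for one unit of time in $\Omega=[-R,R]^d$, where $R=(1+\sqrt d)e^B$.

### 2.1 Control Certificate Functions

Let $C:\mathbb R^d\to\mathbb R$ be continuously differentiable and $\alpha:\mathbb R\to\mathbb R$ Lipschitz. As in [6], both are known.

**Definition 1.** *$C$ is a CCF with* margin $\gamma$ *if $\min_{u\in\mathcal U}\nabla C(x)^\top F_u(x)+\alpha(C(x))\le-\gamma$ for all $x\in\Omega$.*

A feedback law $\pi:\mathcal X\to\mathcal U$ is *pointwise certified* if $\nabla C^\top F_{\pi(x)}+\alpha(C)\le0$ on $\mathcal X$. Safety and stability follow by integrating this inequality, so we also consider
$$\Delta(s,t)=C(x(t))-C(x(s))+\int_s^t\alpha(C(x(t')))\,dt'.$$

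**Definition 2.** *A* sampled-data controller *assigns an input signal $u:[0,1]\to\mathcal U$ to each $x(0)\in\mathcal X$. It is* $\gamma$-certified *if every resulting trajectory satisfies*
$$\Delta(s,t)\le\gamma\,(1-(t-s))\qquad\text{for }0\le s\le t\le1.\tag{1}$$

The integrated inequality then holds exactly over each period, and with slack at most $\gamma$ within it. As long as the sampled states lie in $\mathcal X$, repeating the controller gives $\Delta(s,t)\le2\gamma$ for all $s\le t$. For $\alpha(z)=az$ with $a\ge0$, integration by parts yields $C(x(t))\le e^{-at}C(x(0))+2\gamma$.

### 2.2 Data-driven Control with Noisy Measurements

An *experiment* consists of an initial state, a measurable input signal with values in $\mathcal U$, and a time $t\ge0$. It returns
$$y=x(t)+\sigma\xi,\qquad \xi\sim\mathcal N(0,I),$$
with fresh noise and fixed $\sigma>0$. A learner performs $n$ experiments, which it may choose randomly and adaptively. Since the dynamics are deterministic, this includes measuring one long trajectory many times under feedback from earlier measurements. The noise affects the training data only. As in [6], the deployed controller is given the state.

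### 2.3 Finite Difference Approximation

A label $(y-x(0))/t$ with known $x(0)$ and independent noise is equivalent to an experiment with a constant input. A high-order difference with step $w$ estimates $F_u(x)$ with bias $O(w^\beta)$ and noise of order $\sigma/w$. Smoothing these estimates at bandwidth $w$ reaches uniform accuracy $\epsilon\asymp w^\beta$ with $O(\epsilon^{-2}w^{-d-2}\log(1/\epsilon))$ measurements. This is the exponent $2\beta+d+2$ of [11, 12].

## 3 Results on Control with Random Input Switching

Our approach is to switch the input about $1/w$ times before each measurement, and to use that measurement once for every switch.

Fix a scale $w$ and a duration $\tau$. Set $h=\tau w$ and $p=w$. An *episode* draws the following independently:

- an initial state $a$, uniform on $\Omega_0=[-R-3,R+3]^d$;
- inputs $u_0,u_1,\dots$, uniform on $\mathcal U_0=\{0,e_1,\dots,e_m\}$;
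- times $0=t_0<t_1<\cdots$ with independent exponential gaps of mean $h$;
- an integer $N\ge0$ with $\mathbb P(N\ge j)=(1-p)^j$.

It applies $u_j$ on $[t_j,t_{j+1})$ and takes one measurement $y$ at time $T=t_N$.

Let $V(x)$ be the expected measurement of an episode started at $x$, and put $G_u=DV\,F_u$. For small $\tau$ the Jacobian $DV$ is invertible, so $F_u=(DV)^{-1}G_u$. We estimate $V$ and $G_u$ separately.

Choose $K\in C_c^\infty((-1,1)^d)$ with integral one and vanishing moments of orders $1,\dots,2\lceil\beta\rceil$, and put $K_w=w^{-d}K(\cdot/w)$. The states $x_j=x(t_j)$ are not measured. We replace them by the states $\hat x_j$ simulated from $a$ with a preliminary model $\tilde F$. Define
$$J_j=\det\frac{\partial\hat x_j}{\partial a},\qquad \zeta_{j,u}=\frac{m+1}{1-p}\mathbf 1\{j<N,\ u_j=u\}-1,$$
$$\chi_{x,u}(x')=K_w(x-x')+h\operatorname{div}_{x'}\!\big(K_w(x-x')\tilde F_u(x')\big).$$
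Let $\mathcal J=\{j\le N:\ j<1/w,\ t_j\le\tau\}$ and $Z=\sum_{j<1/w}\mathbb P(t_j\le\tau)$. With $\langle\cdot\rangle$ denoting the average over episodes, the estimator is
$$\hat V(x)=|\Omega_0|\,\big\langle y\,K_w(x-a)\big\rangle,\qquad \hat G_u(x)=\frac{|\Omega_0|}{Zh}\Big\langle y\sum_{j\in\mathcal J}\frac{\zeta_{j,u}\,J_j\,\chi_{x,u}(\hat x_j)}{(1-p)^{j}}\Big\rangle,\tag{2}$$
$$\hat F_u=(D\hat V)^{-1}\hat G_u\qquad(u\in\mathcal U_0).\tag{3}$$

We run rounds $k=1,\dots,\bar k$ on fresh episodes, with $w_k=2^{-k}$ and $\tau_k=\tau_*/(\bar k-k+1)^2$ for a small constant $\tau_*$. Each round uses the previous output as $\tilde F$, starting from zero. The final model is extended affinely to $\mathcal U$. No experiment depends on earlier data.

Several ingredients are classical. The weights $\zeta$ are likelihood-ratio weights, as in policy gradient methods [15]. Discounted averages of trajectories serve as coordinates in observer design [5], and resolvents have been used to learn generators [10]. Simulated states are standard instruments in system identification [9]. The commutator estimate in our proof is of the type used in [3].

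### 3.1 Error Bounds

**Theorem 1.** *Let $\beta\ge2$. There are $c,c_0,\epsilon_0>0$, depending only on $d,m,\beta,B,\sigma$, with the following property. For $\epsilon<\epsilon_0$, the procedure can be run with*
$$n\le c\,\epsilon^{-(2\beta+d+1)/\beta}\log(1/\epsilon)$$
*measurements so that, for every $F\in\mathcal F$, with probability at least $1-\epsilon$, it returns a Lipschitz control-affine model $\hat F$ satisfying:*

1. *There is a smooth $\psi:\Omega\to\mathbb R^d$, independent of $u$, such that*
$$|\psi|\le\epsilon\quad\text{and}\quad|\hat F_u-F_u-D\psi\,F_u|\le\epsilon\qquad\text{on }\Omega\times\mathcal U.\tag{4}$$
2. *For every initial state in $\mathcal X$ and every measurable input with values in $\mathcal U$, the trajectories of $\hat F$ and $F$ stay within $\epsilon$ of each other on $[0,1]$.*

*The same holds if an episode commanded to start at $a$ starts at $\Gamma(a)$, for an unknown measurable map with $|\Gamma(a)-a|\le c_0\epsilon$.*

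The term $D\psi\,F_u$ may be much larger than $\epsilon$. Along any trajectory, however, it equals $\frac{d}{dt}\psi(x(t))$, so it does not accumulate. Either the resets or the sensor can be weakened further.

**Proposition 1.** *The conclusions of Theorem 1 hold, with other constants and probability at least $1-2\epsilon$, for a modified procedure in each of the following settings.*

*(a) Uncalibrated resets. The learner selects $\vartheta\in\mathbb R^d$ and the episode starts at $\Gamma_0(\vartheta)$. The map $\Gamma_0$ is unknown, a bound on $\|\Gamma_0\|_\beta$ is known, and $\Gamma_0([-1,1]^d)\supseteq\Omega_0$.*

*(b) Position measurements. The state is $x=(q,\dot q,\dots,q^{(r-1)})$, resets of the whole state are as in Theorem 1, and only $q(t)+\sigma\xi$ is measured.*

In (b) the exponent does not depend on the order $r$, whereas the count of Section 2.3 gives $2\beta+d+2r$ for $r$-fold differencing. The proofs are in Appendix A.

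### 3.2 Certified Controllers

The model can be used in the usual min-norm quadratic program, with a constant tightening:
$$\min_{u\in\mathcal U}|u|^2\quad\text{s.t.}\quad\nabla C(x)^\top\hat F_u(x)+\alpha(C(x))+\kappa\epsilon\le0.\tag{RS-CCF-QP}$$

**Proposition 2.** *Assume (4) and that $C$ is twice continuously differentiable. Let*
$$\kappa=\sup_{x\in\Omega}\big[(1+\operatorname{Lip}\alpha)|\nabla C|+B(1+|x|)\|\nabla^2C\|\big].$$
*Then $\tilde C=C+\nabla C^\top\psi$ is within $\kappa\epsilon$ of $C$ on $\Omega$. Along every true trajectory in $\Omega$ whose inputs obey the constraint of (RS-CCF-QP), $\frac d{dt}\tilde C+\alpha(\tilde C)\le0$ almost everywhere.*

The quadratic program therefore enforces a nearby certificate exactly, but it may be infeasible. To guarantee feasibility we impose the constraint over a whole period. Let $\hat\Delta$ denote $\Delta$ along the model trajectory, and solve
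$$\min_{u:[0,1]\to\mathcal U}\int_0^1|u|^2dt\quad\text{s.t.}\quad\hat\Delta(s,t)\le\frac\gamma2-\gamma(t-s)\ \text{ for }0\le s\le t\le1.\tag{RS-CCF-MPC}$$

**Theorem 2.** *Let $\beta\ge2$ and $F\in\mathcal F$, and let $C$ have a sufficiently small margin $\gamma>0$. Let $L\ge1$ be a Lipschitz constant of $C$ and $\alpha\circ C$ on $\Omega_0$, and take $\epsilon=\gamma/(9L)$. On the event of Theorem 1, (RS-CCF-MPC) is feasible from every state in $\mathcal X$, and any choice of feasible inputs is $\gamma$-certified. Hence $O(\gamma^{-(2\beta+d+1)/\beta}\log(1/\gamma))$ measurements suffice.*

Both results are proved in Appendix B. The program (RS-CCF-MPC) is nonconvex in general, and we make no claim about its running time.

### 3.3 Lower Bounds

**Theorem 3.** *Let $\beta>1$, $C(x)=-x_1$, and $\alpha\equiv b:=\min\{B,1\}/3$. There is $c>0$ such that the following holds for all sufficiently small $\gamma$. Suppose that a learner makes $n$ adaptive experiments, and succeeds with probability at least $1/2$ on every $F\in\mathcal F$ for which $C$ has margin $\gamma$.*

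*(a) If success means returning a $\gamma$-certified controller, then $n\ge c\,\sigma^2\gamma^{-(2\beta+d+1)/\beta}$.*

*(b) If, in addition, the input is constant within each experiment, then $n\ge c\,\sigma^2\gamma^{-(2\beta+d+2)/\beta}$.*

*(c) If $d\ge2$ and success means returning a pointwise certified feedback law, then $n\ge c\,\sigma^2\gamma^{-(2\beta+d+2)/\beta}$, with no restriction on the experiments.*

*Parts (a) and (b) also hold if success means predicting all trajectories from $\mathcal X$ on $[0,1]$ to within $\gamma/9$.*

The proof, in Appendix C, uses Assouad's method in the form suited to adaptive measurements [1]. Part (b) covers every step size and every regression method in the data model of Section 2.3. We leave open the logarithmic gap, the upper bound for $\beta<2$, and systems with process noise.

## References

[1] E. Arias-Castro, E. J. Candès, and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 2013.

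[2] F. Castañeda, J. J. Choi, B. Zhang, C. J. Tomlin, and K. Sreenath. Pointwise feasibility of Gaussian process-based safety-critical control under model uncertainty. In *IEEE Conference on Decision and Control*, 2021.

[3] R. J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Inventiones Mathematicae*, 1989.

[4] M. Gevers. Identification for control: From the early achievements to the revival of experiment design. *European Journal of Control*, 2005.

[5] N. Kazantzis and C. Kravaris. Nonlinear observer design using Lyapunov's auxiliary theorem. *Systems & Control Letters*, 1998.

[6] K. Kazemian and S. Dean. Random features approximation for fast data-driven control. In *NeurIPS Workshop on Gaussian Processes, Spatiotemporal Modeling, and Decision-making Systems*, 2022.

[7] K. Kazemian, Y. Sattar, and S. Dean. Random features approximation for control-affine systems. arXiv:2406.06514, 2024.

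[8] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[9] L. Ljung. *System Identification: Theory for the User*. Prentice Hall, second edition, 1999.

[10] Y. Meng, R. Zhou, M. Ornik, and J. Liu. Resolvent-type data-driven learning of generators for unknown continuous-time dynamical systems. arXiv preprint, 2024.

[11] C. Schötz. Nonparametric estimation of ordinary differential equations: Snake and stubble. arXiv preprint, 2024.

[12] C. Schötz and M. Siebel. Lower bounds for nonparametric estimation of ordinary differential equations. arXiv preprint, 2024.

[13] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 1982.

[14] A. J. Taylor, V. D. Dorobantu, S. Dean, B. Recht, Y. Yue, and A. D. Ames. Towards robust data-driven control synthesis for nonlinear systems with actuation uncertainty. In *IEEE Conference on Decision and Control*, 2021.

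[15] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

[16] Y. Yuan and J. Liu. When can world models recover physical laws? arXiv:2610.06877, 2026.

## A Proof of Error Bounds

*Proof of Theorem 1.* Let $\Lambda\ge1$ be a constant, fixed in step 5, that bounds $|F_u|$ on $\Omega_0$ for all $F\in\mathcal F$. Take $\tau_*=\min\{\bar\tau,1/(4\Lambda)\}$ with $\bar\tau$ small. Except in steps 4 and 6, the constants $\bar\tau$, $c$ and those in $O(\cdot)$ depend only on $d,m,\beta,B$. In particular they do not depend on $\Lambda$ or $\tau_*$.

Put $\Lambda'=(2m+1)\Lambda$, and let $\bar k$ be the least integer with $(2+\Lambda')e^{\Lambda'}w_{\bar k}^\beta\le\epsilon$. Then $w_{\bar k}^\beta\asymp\epsilon$. By the choice of $c_0$, we may assume that the reset error $\rho=\sup|\Gamma(a)-a|$ is at most any fixed small multiple of $w_{\bar k}^\beta$.

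Let $\Omega_k=[-R_k,R_k]^d$, where $R_0=R+3$ and $R_k=R_{k-1}-2w_k-2\Lambda\tau_k$. These cubes all contain $\Omega$. Round $k$ defines $\hat F_u$ by (3) on $\Omega_k$, or as zero if $D\hat V$ is singular somewhere there. It extends $\hat F_u$ to $\mathbb R^d$ by composing with the nearest-point projection onto $\Omega_k$, which preserves its bound and Lipschitz constant.

We prove by induction that there is a smooth $\psi$ such that, on $\Omega_k$ and for all $u\in\mathcal U_0$,
$$\begin{gathered}|\hat F_u|\le\Lambda,\qquad\|D\hat F_u\|\le\Lambda,\qquad|\hat F_u-F_u|\le\Lambda w_k^{\beta-1},\\ |\psi|\le w_k^\beta,\qquad|\hat F_u-F_u-D\psi F_u|\le\Lambda w_k^\beta.\end{gathered}\tag{H$_k$}$$
For $k=0$ this holds with $\hat F=0$ and $\psi=0$. The argument has six steps.

**1. Trajectory error.** Assume (H$_k$). Let a true trajectory $x$, with inputs in $\mathcal U_0$, stay in $\Omega_k$. Let $\hat x$ be a model trajectory with the same inputs. Then
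$$\frac d{dt}(\hat x-x)=\hat F_u(\hat x)-\hat F_u(x)+\frac d{dt}\psi(x)+(\hat F_u-F_u-D\psi F_u)(x).$$
Integrating and applying Grönwall's inequality gives
$$|\hat x(t)-x(t)|\le\big(|\hat x(0)-x(0)|+(2+\Lambda t)w_k^\beta\big)e^{\Lambda t}.\tag{5}$$

In steps 2–5 we fix round $k$, write $w=w_k$ and $\tau=\tau_k$, and condition on a model $\tilde F$ satisfying (H$_{k-1}$).

**2. Properties of $V$.** Under any input, the flow $\Phi^t$ satisfies $\|D\Phi^t-I\|_{\beta-1}\le ct\,e^{ct}$. This is the standard estimate obtained by applying Grönwall's inequality to the variational equations and to their differences at two points. The time $T$ is zero with probability $p$, and otherwise exponential with mean $h/p=\tau$. Taking expectations,
$$\|DV-I\|_{\beta-1}\le c\tau.\tag{6}$$
Since $\beta\ge2$, $DV$ is Lipschitz. Hence $G_u$ and its local Lipschitz constant at $x$ are at most $c(1+|x|)$.

Let $\Phi^t_u$ be the flow under the constant input $u$, and let $\delta$ be exponential with mean $h$. Since $\frac d{dt}V(\Phi_u^tx)=G_u(\Phi^t_ux)$,
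$$A_u(x):=\frac{\mathbb E\,V(\Phi_u^\delta x)-V(x)}h=\frac1h\int_0^\infty e^{-t/h}G_u(\Phi_u^tx)\,dt.$$
As $h\le\bar\tau$, the function $A_u$ is bounded by $c$ and $c$-Lipschitz on $\Omega_0$. Differentiating the identity $A_u(\Phi^s_ux)=h^{-1}e^{s/h}\int_s^\infty e^{-t/h}G_u(\Phi_u^tx)\,dt$ at $s=0$ gives
$$G_u=A_u-h\,DA_u\,F_u\qquad\text{almost everywhere.}\tag{7}$$

Put $\bar V=K_w*V$. For $x\in\Omega_k$,
$$(K_w*G_u-D\bar V F_u)(x)=\int K_w(x-x')\,DV(x')\big(F_u(x')-F_u(x)\big)dx'=O(w^\beta).\tag{8}$$
To see the last bound, expand at $x$. The factor $DV(x')$ is a polynomial in $x'-x$ plus $O(w^{\beta-1})$. The factor $F_u(x')-F_u(x)$ is $O(w)$, and is a polynomial without constant term plus $O(w^\beta)$. The product of the two polynomials integrates to zero against $K_w$.

**3. Bias.** Fix $x\in\Omega_k$. Since $h\Lambda\le w$, we have $|\partial_x^\nu\chi_{x,u}|\le cw^{-d-|\nu|}$ for $|\nu|\le3$. These functions are supported in $Q=x+(-w,w)^d$.

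Condition on $a$, on the first $j$ inputs and holding times, and on $N\ge j$. Because $N$ is memoryless, $y$ has conditional mean $V(x_j)$. Given also $N>j$ and $u_j=u$, its mean is $\mathbb E V(\Phi^\delta_ux_j)$. So $\zeta_{j,u}y$ has conditional mean $hA_u(x_j)$. The factor $(1-p)^{-j}$ cancels $\mathbb P(N\ge j)$, and therefore
$$\mathbb E\hat G_u(x)=\frac1Z\sum_{j<1/w}\mathbb E\Big[\mathbf 1\{t_j\le\tau\}\int_{\Omega_0}\chi_{x,u}(\hat x_j)\,J_j\,A_u(x_j)\,da\Big].\tag{9}$$

Let $t_j\le\tau$. The map $a\mapsto\hat x_j$ is a bi-Lipschitz bijection of $\mathbb R^d$ that moves points by at most $\Lambda\tau$, and $0<J_j\le e^d$. If $\hat x_j\in Q$, then $a$ and the true path up to time $t_j$ lie in $\Omega_{k-1}$, by the definition of $R_k$ and since $\rho\le w$. So (5) for round $k-1$, together with $\Lambda\tau\le1$, gives $|\hat x_j-x_j|\le cw^\beta$.

Replacing $A_u(x_j)$ by $A_u(\hat x_j)$ in (9) thus costs $O(w^\beta)$. After the change of variables $a\mapsto\hat x_j$, the right side of (9) becomes $\int\chi_{x,u}A_u$. Integration by parts and (7) give
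$$\int\chi_{x,u}A_u=(K_w*G_u)(x)+h\,\big(K_w*[DA_u(F_u-\tilde F_u)]\big)(x).$$
The last term is at most $c\,\tau w\,\Lambda(2w)^{\beta-1}\le cw^\beta$. A derivative in $x$ falls only on $K_w$ and multiplies both errors by $c/w$. Hence, on $\Omega_k$,
$$\|D^l(\mathbb E\hat G_u-K_w*G_u)\|\le cw^{\beta-l}\qquad(l=0,1).\tag{10}$$
Also $\mathbb E\hat V=K_w*(V\circ\Gamma)$ on $\Omega_k$, so
$$\|D^l(\mathbb E\hat V-\bar V)\|\le c\rho w^{-l}\le w^{\beta-l}/8\qquad(l=0,1,2).\tag{11}$$

**4. Fluctuations.** Constants in this step may also depend on $\Lambda$, $\tau_*$ and $\sigma$. Put $\mu_k=\tau^{-2}w^{-d-1}$, and use $n_k=\lceil c_1\mu_k\epsilon^{-2}\log(1/\epsilon)\rceil$ episodes with $c_1$ large. The total over all rounds is
$$n\le c\,\epsilon^{-2}\log(1/\epsilon)\sum_{k\le\bar k}(\bar k-k+1)^4\,2^{k(d+1)}\le c\,\epsilon^{-(2\beta+d+1)/\beta}\log(1/\epsilon).\tag{12}$$
In particular $n\le\epsilon^{-d-4}$ for small $\epsilon$.

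Let $Y$ be one episode's contribution to a coordinate of $w^{|\nu|}\partial^\nu\hat G_u(x)$, where $|\nu|\le3$. Markov's inequality gives $Z\ge\sum_{j<1/w}(1-jw)\ge1/(2w)$, so $Zh\ge\tau/2$. Also $|y|\le cH$, where $H=e^{BT}+|\xi|$. Thus $|Y|\le c\tau^{-1}H|S|$, with
$$S=\sum_{j\in\mathcal J}\zeta_{j,u}W_j,\qquad W_j=(1-p)^{-j}J_j\,w^{|\nu|}\partial_x^\nu\chi_{x,u}(\hat x_j).$$

Condition on $N$, the switching times and $\xi$. This fixes $H$ and $\mathcal J$. For $j\in\mathcal J$ we have $(1-p)^{-j}\le4$ and $|W_j|\le cw^{-d}$, and the change of variables in step 3 gives $\mathbb EW_j^2\le cw^{-d}$. The conditional mean $b_j$ of $\zeta_{j,u}$ is $p/(1-p)$ for $j<N$ and $-1$ for $j=N$, so $\sum_{\mathcal J}b_j^2\le3$.

Since $W_j$ depends only on $a,u_0,\dots,u_{j-1}$, the terms $(\zeta_{j,u}-b_j)W_j$ are orthogonal. Bounding $\sum b_jW_j$ by Cauchy–Schwarz, we get conditionally
$$\mathbb ES^2\le c\sum_{j\in\mathcal J}\mathbb EW_j^2\le cw^{-d-1}.$$
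Moreover $|S|\le cw^{-d-1}$ and $\mathbb EH^2\le c$. Therefore
$$\mathbb EY^2\le c\mu_k,\qquad|Y|\le c\mu_kH.$$
The same two bounds hold directly for the contributions to $w^{|\nu|}\partial^\nu\hat V(x)$.

For small $\bar\tau$ and $\epsilon$, we have $\mathbb P(H>1/\epsilon)\le\epsilon^{d+6}$. Replace $Y$ by $Y\mathbf 1\{H\le1/\epsilon\}$. With probability at least $1-\epsilon^2$ this changes no summand. By Cauchy–Schwarz and $\mu_k\le\epsilon^{-d-2}$, it changes the mean by $O(\epsilon^2)$.

For any fixed $c_2>0$, Bernstein's inequality [8] bounds the probability that a truncated average deviates from its mean by $c_2\epsilon$ by $2\exp(-n_k\epsilon^2/(c\mu_k))$. For $|\nu|\le2$, the truncated summands are Lipschitz in $x$ with constant $c\mu_k/(\epsilon w)$. So a union bound over a net of size polynomial in $1/\epsilon$ controls all $x\in\Omega_k$. Taking $c_2$ small and then $c_1$ large, with probability at least $1-2\epsilon^2$,
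$$\|D^l(\hat V-\mathbb E\hat V)\|,\ \|D^l(\hat G_u-\mathbb E\hat G_u)\|\le w^{\beta-l}/8\qquad(l\le2,\ u\in\mathcal U_0)\tag{13}$$
on $\Omega_k$.

**5. Closing the induction.** Let $E=\bar V-\hat V$. By (11) and (13), $\|D^lE\|\le w^{\beta-l}/4$ for $l\le2$. By (6), $\|D\bar V-I\|\le1/4$ and $\|D^2\bar V\|\le c$. Since $\beta\ge2$, the matrix $P=(D\hat V)^{-1}$ exists on $\Omega_k$, with $\|P\|\le2$ and $\|DP\|\le c$. By (10) and (13), $\hat G_u$ and $D\hat G_u$ are bounded by $c$. Hence so are $\hat F_u=P\hat G_u$ and its derivative.

By (8), (10) and (13), $\hat G_u=D\bar VF_u+O(w^\beta)$. Therefore
$$\hat F_u-F_u=P(\hat G_u-D\hat VF_u)=P\,DE\,F_u+O(w^\beta),$$
which is $O(w^{\beta-1})$. Set $\psi=PE$. Then $|\psi|\le w^\beta$, and the product rule gives $D\psi F_u=P\,DE\,F_u+O(w^\beta)$. None of the constants in this step depends on $\Lambda$. Choosing $\Lambda$ larger than all of them proves (H$_k$).

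**6. Total error.** All rounds succeed with probability at least $1-2\bar k\epsilon^2\ge1-\epsilon$. Every $u\in\mathcal U$ is an affine combination of $\mathcal U_0$ whose coefficients have absolute sum at most $2m+1$. So (H$_{\bar k}$) and (5) hold for all inputs with $\Lambda'$ in place of $\Lambda$. The choice of $\bar k$ gives both conclusions, and (12) gives the count. □

*Proof of Proposition 1.* (a) Measure at time zero with $\vartheta$ uniform on $[-2,2]^d$, and form the kernel average $\hat\Gamma$ as for $\hat V$. Take its bandwidth $w$ to be a small multiple of $\epsilon^{1/\beta}$. Its bias is $O(w^\beta)$, and step 4 applies with $w^{-d}$ in place of $\mu_k$. So $O(\epsilon^{-(2\beta+d)/\beta}\log(1/\epsilon))$ measurements give $|\hat\Gamma-\Gamma_0|\le c_0\epsilon/2$ on $[-1,1]^d$, with probability at least $1-\epsilon$. To command $a\in\Omega_0$, choose measurably a $\vartheta\in[-1,1]^d$ minimizing $|\hat\Gamma(\vartheta)-a|$. Then $|\Gamma_0(\vartheta)-a|\le c_0\epsilon$, and Theorem 1 applies.

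(b) Run each round $r$ times, with $p=w/i$ for $i=1,\dots,r$ and the same $w,\tau,h$. Let $V_i(x)$ be the expected position measurement in run $i$. In that run $\mathbb E\,T^l/l!=\pi_l(i)\tau^l$, where $\pi_0=1$ and $\pi_l(i)=(i-w)i^{l-1}$. Taylor's formula with integral remainder and the flow estimate of step 2 give
$$V_i(x)=\sum_{l<r}\pi_l(i)\,\tau^lq^{(l)}+\varrho_i(x),\qquad\|D\varrho_i\|_{\beta-1}\le c\tau^r.$$
Each $\pi_l$ is monic of degree $l$. So the matrix $[\pi_l(i)]$ has the Vandermonde determinant of $1,\dots,r$, and its inverse $[c_{li}]$ is bounded uniformly in $w$. The map $V=(\tau^{-l}\sum_ic_{li}V_i)_{l<r}$ therefore satisfies (6).

Define $\hat V$ and $\hat G_u$ by the same linear combinations of the statistics (2). Formula (9) is linear in $V$ and does not otherwise involve $p$. It thus holds for the combination, as does $\mathbb E\hat V=K_w*(V\circ\Gamma)$. The only remaining change is that $\mu_k$ becomes $\tau^{-2r}w^{-d-1}$, which leaves the order of (12) unchanged. □

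## B Proof of Controller Guarantees

*Proof of Proposition 2.* By (4), $|\tilde C-C|\le\epsilon|\nabla C|$ and
$$\frac d{dt}\tilde C=\nabla C^\top(F_u+D\psi F_u)+F_u^\top\nabla^2C\,\psi\le\nabla C^\top\hat F_u+\epsilon\big(|\nabla C|+|F_u|\,\|\nabla^2C\|\big).$$
Add $\alpha(\tilde C)\le\alpha(C)+\epsilon|\nabla C|\operatorname{Lip}\alpha$ and apply the constraint. □

*Proof of Theorem 2.* By Theorem 1, $|\Delta-\hat\Delta|\le3L\epsilon=\gamma/3$ for every initial state in $\mathcal X$ and every input. Apply to the true system the minimizing input of Definition 1, updated at the start of each of many short intervals. By uniform continuity, short enough intervals give $\dot C+\alpha(C)\le-5\gamma/6$. This input has $\Delta(s,t)\le\gamma/6-\gamma(t-s)$, so it is feasible. Conversely, every feasible input has $\Delta(s,t)\le5\gamma/6-\gamma(t-s)$, which implies (1). □

## C Proof of Lower Bounds

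*Proof of Theorem 3.* The argument has four steps. Subscripts on $x$ and $u$ now denote coordinates.

**1. Two families of systems.** Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $|\nabla\varphi|\le1$. We define profiles $\theta^0,\theta^1,\omega\in C_c^\infty((0,1)^d)$ and constants $\iota,\kappa_0$.

- *Family I, for (a) and (b).* Let $\iota=0$, $\theta^0=0$, $\theta^1=\partial_1\varphi$ and $\omega=(\theta^1)^2$. Fix a line parallel to $e_1$ along which $\omega$ has integral $\kappa_0>0$.
- *Family II, for (c).* Choose $\varphi$ to be a positive multiple of $x_2-1/2$ near the centre $x^*$ of the cube. Let $\iota=1$, $\theta^0=\partial_1\varphi$, $\theta^1=\partial_2\varphi$ and $\omega=(\theta^1)^2-\eta$. Here $\eta\in C_c^\infty((0,1)^d)$ satisfies $\eta\ge|\theta^0|$ and $\eta(x^*)=0$, which is possible because $\theta^0$ vanishes near $x^*$. Put $\kappa_0=\omega(x^*)>0$.

In both families $\omega\le|\theta^1|-|\theta^0|$ and $\kappa_0\le1$.

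Let $\lambda=4\gamma/\kappa_0$. Take $w\asymp\lambda^{1/\beta}$, with a large implied constant and $b/w$ an integer. Since $\beta>1$, we have $\lambda/w\to0$ as $\gamma\to0$. Divide $[0,b]^d$ into $M=(b/w)^d$ cells of side $w$. A subscript $j$ on a profile denotes its copy rescaled to cell $j$. For $v\in\{\pm1\}^M$, consider
$$\dot x_1=b+\gamma+\lambda\sum_j\big(v_j(\theta^0_j+\theta^1_ju_1)-\omega_j\big),\qquad\dot x_2=\iota bu_1,\qquad\dot x_i=0\ \ (i>2),$$
keeping only the first equation if $d=1$. The Jacobian has Hölder norm $O(\lambda w^{-\beta})$, so these systems lie in $\mathcal F$ for small $\gamma$. They satisfy $\dot x_1=b+O(\lambda)\ge b/2$ and
$$\dot C+\alpha=-\gamma+\lambda\sum_j\big(\omega_j-v_j(\theta_j^0+\theta^1_ju_1)\big).\tag{14}$$
Choosing $u_1=v_j\operatorname{sign}\theta_j^1$ in cell $j$ shows that $C$ has margin $\gamma$.

**2. Sensitivity of one measurement.** Fix an experiment with final time $t$, and let $x$ be its trajectory under $v$. Flipping $v_j$ changes only the first coordinate of the trajectory. Call this change $z_j(s)$, and put
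$$I_j(s)=2\lambda\int_0^s(\theta^0_j+\theta_j^1u_1)(x(s'))\,ds'.$$
The vector fields are $O(\lambda/w)$-Lipschitz, and do not depend on the state outside the slab $0\le x_1\le b$. The set $\mathcal T\subseteq[0,t]$ of times at which either trajectory is in the slab has measure at most 4. Grönwall's inequality gives
$$|z_j(t)|\le|I_j(t)|+c\,\frac\lambda w\int_{\mathcal T}|I_j(s)|\,ds.\tag{15}$$
The path $x$ visits $O(1/w)$ cells and spends time $O(w)$ in each. So $|z_j(t)|\le c\lambda w$ for visited cells, and $z_j=0$ for the others. Hence, for every experiment,
$$\sum_jz_j(t)^2\le c\lambda^2w.\tag{16}$$

Now consider Family I with a constant input, or Family II with any input. Let $\upsilon=u_1$ in the first case and $\upsilon=1$ in the second. Write $\mathbf 1_j$ for the indicator of cell $j$. Along $x$,
$$\theta_j^0+\theta_j^1u_1=\frac{\upsilon w}b\,\frac d{ds}\varphi_j(x(s))+O(\lambda)\mathbf 1_j(x(s)).$$
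Since $\upsilon$ is constant, $|I_j(s)|\le c\lambda w\,[\mathbf 1_j(x(0))+\mathbf 1_j(x(s))+\lambda]$. Substituting into (15) and using $\lambda\le w$ gives
$$|z_j(t)|\le c\lambda w\,[\mathbf 1_j(x(0))+\mathbf 1_j(x(t))+\lambda].$$
Summing over the visited cells,
$$\sum_jz_j(t)^2\le c\lambda^2w^2(1+\lambda^2/w)\le c\lambda^2w^2.\tag{17}$$

**3. Information in the data.** Let $\Sigma$ be the right side of (16) in case (a), and of (17) in cases (b) and (c). Let $\mathbb P_v$ be the law of the learner's transcript, including its internal randomness. Let $v^j$ be $v$ with sign $j$ flipped. The chain rule for relative entropy gives
$$\sum_j\mathrm{KL}(\mathbb P_v\|\mathbb P_{v^j})\le\frac{n\Sigma}{2\sigma^2}.$$
By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(\mathbb P_v,\mathbb P_{v^j})$ over $v$ and $j$ is at most $\sqrt{n\Sigma/(4\sigma^2M)}$.

Let $v$ be uniform, and let $\hat v_j\in[-1,1]$ be any functions of the transcript. For $l\ne j$, pairing $v$ with $v^j$ shows that $\mathbb E[v_jv_l\hat v_j\hat v_l]\le\mathbb E\,\mathrm{TV}(\mathbb P_v,\mathbb P_{v^j})$. Therefore
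$$\mathbb E\Big(\frac1M\sum_jv_j\hat v_j\Big)^2\le\frac1M+\sqrt{\frac{n\Sigma}{4\sigma^2M}}.\tag{18}$$

**4. A successful controller reveals the signs.** In Family I, consider a row of cells parallel to $e_1$. Start at the point with $x_1=0$ on that row's copy of the chosen line, and let $u$ be the controller's input. The true path stays within $O(\lambda)$ of $\bar x(t)=x(0)+bte_1$, which crosses the row in unit time. For $j$ in the row, put
$$\hat v_j=\frac bw\int_0^1\theta_j^1(\bar x(t))\,u_1(t)\,dt\in[-1,1].$$
Integrating (14) gives
$$\Delta(0,1)=-\gamma+\lambda\Big(\kappa_0-\frac wb\sum_{j\in\text{row}}v_j\hat v_j+O(\lambda/w)\Big).$$
For small $\gamma$, the requirement $\Delta(0,1)\le0$ forces the average of $v_j\hat v_j$ over each row to be at least $\kappa_0/2$.

In Family II, let $x_j^*$ be the centre of cell $j$, and put $\hat v_j=\theta^1(x^*)\,\pi_1(x_j^*)$. If $\pi$ is pointwise certified, then (14) at $x^*_j$ gives $v_j\hat v_j\ge3\kappa_0/4$ for every $j$.

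In either family, success with probability $1/2$ makes the left side of (18) at least $\kappa_0^2/8$. Since $M\to\infty$ as $\gamma\to0$, this requires $n\ge c\sigma^2M/\Sigma$. Substituting $M\asymp w^{-d}$, $\lambda\asymp\gamma$ and $w\asymp\gamma^{1/\beta}$ proves (a), (b) and (c).

Finally, the proof of Theorem 2 used only the accuracy of the predicted trajectories. With $L=1$, it turns any predictor of accuracy $\gamma/9$ into a $\gamma$-certified controller. This gives the last assertion. □
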